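# On the Limit Law of the Weight Distribution and Minimum Distance of Regular LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit law of the weight distribution of the $(\ell,r)$-regular LDPC ensemble for all fixed degrees $2\le \ell<r$. The number of codewords of a given weight is asymptotic, in probability, to its ensemble average times an explicit function of the numbers of short cycles. This holds simultaneously for all weights whose average diverges and whose normalized value stays away from the ends of the feasible range. For $3\le \ell<r$ we also obtain the asymptotic distribution of the minimum distance, whose fluctuations are bounded. For the same degrees we show that stopping sets behave differently: on some interval of sizes their average number is exponentially large, yet almost no code has any.

## 1 Introduction

Let $N(G,w)$ be the number of codewords of weight $w$ in a code $G$ drawn from the $(\ell,r)$-regular LDPC ensemble of block length $n$. The average $\bar N(w)=\mathbb E[N(G,w)]$ and its growth rate $W(\omega)=\lim\frac1n\ln\bar N(n\omega)$ have been studied since Gallager [2]. To describe individual codes one needs the ratio $R_w=N(G,w)/\bar N(w)$.

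Rathi [1] estimated the variance of this ratio. For $W(\omega)>0$ he obtained
$$\lim_{n\to\infty}\mathrm P\big(|R_{n\omega}-1|\le\epsilon\big)\ge 1-\frac{\delta(\omega,\ell,r)}{\epsilon^2},\tag{1}$$
assuming two conditions on the exponent of the second moment, which have to be checked for each ensemble and weight. The bound concerns one weight at a time and is empty for $\epsilon\le\sqrt\delta$. Second moment formulas were also given by Barak and Burshtein [3] and by Yang [4]. Mori and Tanaka [5] computed constant factors of moments for regular factor graphs, assuming that the exponent has a unique maximizer.

We remove the conditions, replace (1) by the exact limit, and treat the weights simultaneously. Throughout, $2\le\ell<r$ are fixed, and
$$d=\ell-1,\qquad q=r-1.$$
The feasible range of normalized weights is $\Omega=(0,1)$ for even $r$ and $\Omega=(0,q/r)$ for odd $r$. A weight $w$ is *admissible* if $\ell w$ is even; other weights carry no codewords. For $\omega\in\Omega$ define $s\in(-1,1)$ and $\theta=\theta(\omega)$ by
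$$1-2\omega=\frac{s+s^q}{1+s^r},\qquad \theta=\frac{s^{q-1}}{1+s^2+\dots+s^{2q-2}}.\tag{2}$$
Let $X_j$ be the number of cycles of length $2j$ in the graph of $G$. Let $\xi_1,\xi_2,\dots$ be independent Poisson variables with means $\lambda_j=(dq)^j/(2j)$. Put
$$Z_K(G,\omega)=\prod_{j=1}^K(1+\theta^j)^{X_j}e^{-\lambda_j\theta^j},\qquad Z(\omega)=\prod_{j=1}^\infty(1+\theta^j)^{\xi_j}e^{-\lambda_j\theta^j}.$$

**Theorem 1.1** [Weight Distribution] Let $2\le\ell<r$, let $\Omega_0\subset\Omega$ be a compact interval, and let $A_n\to\infty$. Put $\mathcal W_n=\{w: w/n\in\Omega_0,\ \bar N(w)\ge A_n\}$. For every $\epsilon>0$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathrm P\left(\max_{w\in\mathcal W_n}\left|\frac{N(G,w)}{\bar N(w)\,Z_K(G,w/n)}-1\right|>\epsilon\right)=0.$$

**Corollary 1.2** Let $2\le \ell<r$, and let $w$ be admissible with $w/n\to\omega\in\Omega$ and $W(\omega)>0$. Then $R_w\to Z(\omega)$ in distribution, and
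$$\operatorname{Var}R_w\to(1-dq\theta^2)^{-1/2}-1.\tag{3}$$
For every $\epsilon>0$ the limit in (1) equals $\mathrm P(|Z(\omega)-1|\le\epsilon)$. It is $1$ if $\omega=1/2$ and is less than $1$ otherwise.

Thus (1) holds unconditionally, with $\delta$ given by (3). Concentration of the ratio fails at every such $\omega\ne1/2$, and short cycles account for the whole failure.

For $\ell\ge3$, $W$ has a unique zero $\omega_0$ in $(0,1/2)$. Near $n\omega_0$ the average is of constant order and a different law appears.

**Theorem 1.3** [Minimum Distance] Let $3\le\ell<r$. Suppose $1\le w_1<\dots<w_p\le n/2$ satisfy $\bar N(w_i)\to a_i\in(0,\infty)$ along a sequence of block lengths. Then the $N(G,w_i)$ converge jointly in distribution to variables which, given $Z(\omega_0)$, are independent Poisson with means $a_iZ(\omega_0)$. Moreover,
$$\max_{w\le n/2}\left|\mathrm P(d_{\min}>w)-\mathbb E\exp\Big(-Z(\omega_0)\sum_{v=1}^w\bar N(v)\Big)\right|\to0.\tag{4}$$
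In particular, $d_{\min}-n\omega_0-\frac{\ln n}{2W'(\omega_0)}$ is bounded in probability.

In [1] the bound (1) is extended, again conditionally, to stopping sets. Let $W_{\rm ss}$ be the growth rate of their average number [11], and put $\omega_{\rm ss}=\inf\{\omega:W_{\rm ss}(\omega)>0\}$.

**Theorem 1.4** [Stopping Sets] Let $3\le\ell<r$. There is $\eta>0$ such that, with probability tending to one, $G$ has no nonempty stopping set of size at most $(\omega_{\rm ss}+\eta)n$.

So the conditions of [1] cannot be removed for stopping sets, and the lower bound $\omega_{\rm ss}$ of [11] on the relative stopping distance is not tight for any of these degrees.

We use the small subgraph conditioning method of Robinson and Wormald [6], in the form due to Janson [7]. It was applied to related exact occupation problems by Moore [8] and by Panagiotou and Pasch [9]. The distribution of the minimum distance of unstructured random linear codes was found in [10]. The main additional ingredients here are the solution of the overlap problem for all degrees and weights, a second moment accurate to $O(n^{-2})$, and a switching argument that replaces the optimization of higher moments.

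Section 2 collects preliminaries. Sections 3, 4 and 5 treat the weight distribution, the minimum distance and stopping sets. Section 6 discusses the results, and the appendix solves the overlap problem.

## 2 Preliminaries

### 2.1 LDPC Ensembles

The graph $G$ is a uniform matching between the sockets of $n$ variable nodes of degree $\ell$ and those of $n\ell/r$ check nodes of degree $r$. Parallel edges are counted with multiplicity, and two of them form a cycle of length 2. A stopping set is a set of variable nodes to which no check is joined by exactly one edge. We write $H$ for entropy in nats, $h$ for binary entropy, and "whp" for "with probability tending to one".

A $k$-tuple of words gives each variable node, and hence each socket of $G$, a *label* in $\mathbb F_2^k$. Its *type* $\mu$ is the empirical law of the labels of the variable nodes. Its *check type* $\nu$ is the empirical law of the label vectors in $(\mathbb F_2^k)^r$ seen by the checks. The average $\bar\nu$ of the $r$ marginals of $\nu$ equals $\mu$. The words are codewords exactly when $\nu$ is *valid*, that is, supported on vectors with sum zero.

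There are polynomially many check types. The expected number of tuples with check type $\nu$ is
$$\binom n{n\mu}\binom{n\ell/r}{(n\ell/r)\nu}\binom{n\ell}{n\ell\mu}^{-1}\le n^{O(1)}e^{n\Psi(\nu)},\qquad \Psi(\nu)=\frac\ell rH(\nu)-dH(\bar\nu).\tag{5}$$

Given the labels of all sockets, $G$ is a union of independent uniform matchings, one for each label. We call this a *labelled graph*; the case $k=0$ is the ensemble itself. A *switching* exchanges the ends of two edges. If a switching changes a function $D$ by at most 2, then Azuma's inequality gives, in any labelled graph,
$$\mathrm P(|D-\mathbb ED|\ge cn)\le2e^{-c^2n/(8\ell)}.\tag{6}$$

**Lemma 2.1** [Small Sets] Let $\ell\ge3$ and $c>0$. There is $\eta_0>0$ with the following property. Take a labelled graph with at least $cn$ edges of each label, and mark a fixed number $L$ of checks. Then the expected number of nonempty sets of at most $\eta_0n$ variable nodes, to which no unmarked check is joined by exactly one edge, is $o(1)$ uniformly in the labelling.

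*Proof.* Expose the $\ell j$ edges of a set of size $j$ one at a time. At least half must end in a check that is marked or has already been met. Each does so with conditional probability at most $2r(\ell j+L)/(cn)$. The expectation is therefore at most
$$\sum_{j\le\eta_0n}\Big(\frac{en}j\Big)^j2^{\ell j}\Big(\frac{2r(\ell j+L)}{cn}\Big)^{\ell j/2}\le e^{L/2}\sum_{j\le\eta_0n}\big(C\sqrt{j/n}\big)^j,$$
where $C$ does not depend on $L$. This is $o(1)$ for small $\eta_0$. □

### 2.2 The Limit Variable

By the arithmetic–geometric mean inequality, $|\theta|<1/q$. The $j$th term of $\ln Z$ is
$$(\xi_j-\lambda_j)\ln(1+\theta^j)+\lambda_j\big(\ln(1+\theta^j)-\theta^j\big),$$
and its supremum in absolute value over $\omega$ has mean $O((d/q)^{j/2})$. Hence the partial products $Z_K(\omega)$ of $Z(\omega)$ converge uniformly almost surely, and $Z$ is positive and continuous. They form a martingale with bounded moments of every order, and
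$$\mathbb EZ^k=\exp\sum_j\lambda_j\big((1+\theta^j)^k-1-k\theta^j\big)=\prod_{i=2}^k(1-dq\theta^i)^{-\binom ki/2}.\tag{7}$$
Under the measure with density proportional to $Z^k$, the $\xi_j$ are independent Poisson with means $\lambda_j(1+\theta^j)^k$.

### 2.3 Laplace's Method

We use the following form of [14, Theorem 7.7.5]. Let $F(y,p)$ and $g(y,p)$ be smooth, with $g$ compactly supported in $y\in\mathbb R^b$. Suppose that $\operatorname{Re}F<0$ on the support of $g$, except at one point $y(p)$ where $F$ and its gradient vanish and its Hessian is nonsingular. Then
$$n^{b/2}\int g\,e^{nF}dy=a_0(p)+a_1(p)/n+O(n^{-2}),\tag{8}$$
uniformly for $p$ in compact sets, with $a_0,a_1$ smooth. For real $F$ the same expansion holds for Riemann sums over any shifted lattice of mesh $1/n$. This follows from Poisson summation, since the $j$th derivatives of $ge^{nF}$ are $O(n^{j/2})$.

## 3 Moment Calculations for Weight Distribution

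Let $\mathcal P_k$ be the polytope of all $\bar\nu$ with $\nu$ valid. On it define the continuous function
$$\Phi(\mu)=\max\{\Psi(\nu):\nu\text{ valid},\ \bar\nu=\mu\}.$$
We recall the standard facts about this entropy maximization. For $\mu$ in the interior of $\mathcal P_k$, the unique maximizer is $\nu(a_1,\dots,a_r)\propto\prod_i m_{a_i}$ on vectors with sum zero. Here $m$ is a positive probability vector on $\mathbb F_2^k$, and $\mu\mapsto m$ is a smooth bijection onto the set of such vectors.

Let $\hat m$ be the $q$-fold convolution power of $m$. Then $\mu_a\propto m_a\hat m_a$. The gradient of $H(\nu)$ in $\mu$ is $-r\ln m$, so up to an additive constant
$$\partial\Phi/\partial\mu_a=d\ln\hat m_a-\ln m_a.\tag{9}$$
Let $r\Sigma(\mu)$ be the covariance matrix, under $\nu$, of the numbers of occurrences of the nonzero labels. The Hessian of $H(\nu)$ in $\mu$ is $-r\Sigma^{-1}$.

**Lemma 3.1** [Saddle Point] Let $\mu$ be a type with admissible weights, in a fixed compact subset of the interior of $\mathcal P_k$. The expected number of $k$-tuples of codewords of type $\mu$ is
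$$\frac{2^ke^{n\Phi(\mu)}}{\sqrt{(2\pi n)^{2^k-1}\det\Sigma(\mu)}}\Big(1+\frac{a(\mu)}n+O(n^{-2})\Big),$$
uniformly, with $a$ smooth.

*Proof.* Sum the left side of (5) over valid check types. The middle factors add up to $e^{(n\ell/r)H(\nu)}$ times the probability that the sum of $n\ell/r$ independent count vectors, drawn from the maximizer $\nu$, equals its mean.

The count vectors include $0$, those of $\{a,a\}$, and those of $\{a,b,a+b\}$. They therefore generate the lattice $\{(c_a)_{a\neq0}:\sum c_aa=0\}$, which has index $2^k$. The mean of the sum lies in this lattice because the weights are admissible. In the Fourier inversion integral there are thus $2^k$ points of modulus one, and they contribute equally. Apply (8) at these points and Stirling's series to the other two factors of (5). □

For $k=1$ we have $\Phi=W$ and $m=(\frac{1+s}2,\frac{1-s}2)$. Call the maximizer $\nu_\omega$. Under it,
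$$\mathbb E(-1)^{a_1}=\frac{s+s^q}{1+s^r},\qquad \mathbb E(-1)^{a_1+a_2}=\frac{s^2+s^{r-2}}{1+s^r}.$$
This gives (2) and shows that $\theta$ is the correlation coefficient of $a_1$ and $a_2$.

Now let $\mu^*$ be the product law with marginals $\omega_1,\dots,\omega_k\in\Omega$. Then $m$ and $\nu$ are products, and $\Phi(\mu^*)=\sum W(\omega_i)$. By (9), $\mu^*$ is stationary among laws with these marginals. Introduce coordinates $e_S$, for $\emptyset\neq S\subset[k]$, by
$$\mu=\mu^*\Big(1+\sum_Se_S\chi_S\Big),\qquad\chi_S(a)=\prod_{i\in S}\frac{a_i-\omega_i}{\sqrt{\omega_i(1-\omega_i)}}.$$
Put $\theta_S=\prod_{i\in S}\theta(\omega_i)$. In these coordinates $\Sigma(\mu^*)$ is diagonal with entries $1+q\theta_S$. So the Hessian of $\Phi$ at $\mu^*$ is diagonal, with entries
$$d-\frac\ell{1+q\theta_S}=-\frac{1-dq\theta_S}{1+q\theta_S}.\tag{10}$$
These are negative for $|S|\ge2$, because $dq|\theta_S|<d/q<1$.

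We next record the shape of $W$. By (9),
$$W'=2\operatorname{artanh}s-2d\operatorname{artanh}s^q,\qquad (W-h)'=-2\ell\operatorname{artanh}s^q.\tag{11}$$
Also $W(0)=0$, $W(1/2)=(1-\ell/r)\ln2$ and $W'(1/2)=0$. By (10), $W''$ has the sign of $dq\theta-1$, and $\theta$ decreases from $1/q$ to $0$ on $(0,1/2]$.

Let $\ell\ge3$. Then $W'(0+)=-\infty$, and $W$ is first convex and then concave on $(0,1/2]$. It therefore has a unique zero $\omega_0$ there, with $W'(\omega_0)>0$. Beyond $1/2$ it is the mirror image for even $r$, and is decreasing with $W'<0$ for odd $r$, since then $\theta<0$. So $\{W\ge0\}$ is an interval and the zeros of $W$ in $\Omega$ are simple.

By Lemma 3.1, $\bar N$ varies geometrically along the admissible weights near such a zero. With Lemma 2.1 this gives, for $A\ge1$,
$$\sum_{\substack{w/n\in\Omega_0\\ \bar N(w)\ge A}}\bar N(w)^{-1/2}=O(A^{-1/2})+o(1),\qquad\sum_{\substack{1\le w\le n/2\\ \bar N(w)\le1/A}}\bar N(w)=O(A^{-1})+o(1).\tag{12}$$

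The next lemma takes the place of the two conditions in [1]. Its proof is in the appendix.

**Lemma 3.2** [Overlap] Let $\omega\in\Omega$ and $W(\omega)\ge0$. Let $\mu\in\mathcal P_2$ have both marginals equal to $\omega$. If $\mu$ is neither the product law nor the law of two equal bits, then $\Phi(\mu)<2W(\omega)$. For two equal bits, $\Phi(\mu)=W(\omega)$. If $\ell=2$, then $W>0$ throughout $\Omega$.

Call a tuple of words *$\eta$-independent* if its type has $|e_S|\le\eta$ for all $|S|\ge2$, where the $\omega_i$ are the normalized weights of the words. Given weights $w_1,\dots,w_k$, let $M$ count the $\eta$-independent tuples of codewords with these weights. The *planted law* is the uniform law on pairs consisting of a graph and a tuple counted by $M$.

**Lemma 3.3** [Nearly Independent Tuples] Fix $k$ and $\omega\in\Omega$, and let $\eta>0$ be small enough. Let the $w_i$ be admissible with $w_i/n\to\omega$. Then, for every $K$ and $\mathbf c\in\mathbb N^K$,
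$$\frac{\mathbb EM}{\prod\bar N(w_i)}\to\mathbb EZ(\omega)^k,\qquad\frac{\mathbb E[M\,1\{X_{\le K}=\mathbf c\}]}{\prod\bar N(w_i)}\to\mathbb E[Z(\omega)^k\,1\{\xi_{\le K}=\mathbf c\}].$$
Under the planted law, the check type is within any fixed distance of $\nu_\omega^{\otimes k}$ except with exponentially small probability.

*Proof.* By (10), $\mu^*$ is the unique maximizer of $\Phi$ among the types concerned. Together with (5), this proves the last assertion.

To evaluate $\mathbb EM$, compare with $k$ independent uniform words of the same weights. The probability that they have type $\mu$ has an exponent with Hessian $-I$ at $\mu^*$, and its sum over the types concerned tends to 1. By Lemma 3.1, the summand of $\mathbb EM/\prod\bar N(w_i)$ has the same prefactor at $\mu^*$, multiplied by $\prod_{|S|\ge2}(1+q\theta_S)^{-1/2}$. Its Hessian is (10). Laplace's method gives the limit $\prod_{|S|\ge2}(1-dq\theta^{|S|})^{-1/2}$, which is (7).

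Now condition on the socket labels under the planted law. Let $P$ be the matrix of conditional probabilities of $a_2$ given $a_1$ under $\nu_\omega^{\otimes k}$. It is the $k$th tensor power of a matrix with eigenvalues $1$ and $\theta$.

There are about $n\ell d\,\mu^*_a$ ordered pairs of sockets on a common variable node of label $a$. There are about $n\ell q\,\mu^*_aP_{ab}$ ordered pairs on a common check with labels $a,b$. Each prescribed edge of label $a$ is present with probability about $(n\ell\mu^*_a)^{-1}$. Hence the expected number of cycles of length $2j$ tends to
$$\frac{(dq)^j}{2j}\operatorname{tr}P^j=\lambda_j(1+\theta^j)^k.$$
For families of disjoint cycles these limits multiply. A family of distinct cycles that are not disjoint has more edges than nodes, so such families contribute $O(1/n)$. The joint factorial moments are therefore those of independent Poisson variables with the displayed means. The second limit now follows from Section 2.2. □

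The case $k=0$ says that $X_{\le K}\to\xi_{\le K}$ in distribution.

*Proof of Theorem 1.1.* We may assume that $1/2$ is interior to $\Omega_0$ and that $A_n\le n$. For large $n$, the set $\mathcal W_n$ then consists of consecutive admissible weights, all with $W(w/n)>0$.

*The second moment.* Take $w,w'\in\mathcal W_n$ with $|w-w'|\le2$. We split the pairs of codewords with these weights into three classes.

- If $\ell\ge3$, the pairs at distance at most $\eta_0n$ have expected number at most $(1+o(1))\bar N(w)$. Indeed, condition on the socket labels given by the first word and apply Lemma 2.1 to the sum of the two words. If $\ell=2$, we leave this class empty.
- The other pairs that are not $\eta/2$-independent have expected number at most $e^{-cn}\bar N(w)\bar N(w')$. This follows from (5), Lemma 3.2 and compactness. For $\ell=2$ it includes the close pairs, because $W>0$.
- The remaining pairs are handled by Lemma 3.1 and (8), with a smooth cutoff between $\eta/2$ and $\eta$. The maximum is at the product law and is nondegenerate by (10).

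Altogether,
$$\mathbb E[R_wR_{w'}]=a_0\big(\tfrac wn,\tfrac{w'}n\big)+\tfrac1na_1\big(\tfrac wn,\tfrac{w'}n\big)+O\big(n^{-2}+1/\bar N(w)\big),\tag{13}$$
where $a_0,a_1$ are smooth. By Lemma 3.3, $a_0(\omega,\omega)=\mathbb EZ(\omega)^2$.

*One weight.* Let $w\in\mathcal W_n$ and $w/n\to\omega$. For a finite set $F\subset\mathbb N^K$, equation (13) and Lemma 3.3 give
$$\mathbb E\big[(R_w-Z_K(G,\omega)1\{X_{\le K}\in F\})^2\big]\to\mathbb EZ(\omega)^2-\mathbb E\big[Z_K(\omega)^2\,1\{\xi_{\le K}\in F\}\big].$$
Here we used $\mathbb E[Z\mid\xi_{\le K}]=Z_K$. Letting first $F$ and then $K$ grow, we obtain
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathrm P(|R_w-Z_K(G,\omega)|>\epsilon)=0.\tag{14}$$

*All weights.* Let $w,w'$ be consecutive in $\mathcal W_n$. Mixed second differences of $a_0$ and $a_1$ are $O(n^{-2})$, so (13) gives
$$\|R_w-R_{w'}\|_2=O\big(n^{-1}+\bar N(w)^{-1/2}\big).$$
Cut $\Omega_0\cap\{W\ge0\}$ into $O(1/\zeta)$ intervals of length at most $\zeta$. By the triangle inequality and (12), the oscillation of $R_w$ over the weights of $\mathcal W_n$ in one interval has $L^2$ norm $O(\zeta)+o(1)$. (For $\ell=2$, $\bar N$ is exponentially large on $\Omega_0$ and (12) is not needed.) So the probability that some oscillation exceeds $\epsilon$ is $O(\zeta/\epsilon^2)+o(1)$.

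Apply (14) at the midpoint of each interval. As $n\to\infty$ and then $K\to\infty$, the function $Z_K(G,\cdot)$ converges in distribution, in the uniform norm on $\Omega_0$, to the positive continuous function $Z$. Letting $\zeta\to0$ proves the theorem. □

*Proof of Corollary 1.2.* The convergence follows from (14), and (3) follows from (13) and (7). If $\omega=1/2$, then $\theta=0$ and $Z=1$. Otherwise $\theta\ne0$. Then $Z$ is unbounded, because $\xi_2$ is. It also has no atoms, because the largest atom of $\xi_j$ tends to zero with $j$. □

## 4 Moment Calculations for Minimum Distance

In this section $\ell\ge3$. Fix a large $A$ and let
$$I_n=\{1\le w\le n/2:\ 1/A\le\bar N(w)\le A\}.$$
This set has bounded size, and its elements are $n\omega_0+O(\ln n)$. Let $\mathcal C$ be the set of codewords with weight in $I_n$. All tuples below consist of words of weight $n\omega_0+o(n)$.

Lemma 3.3 counts only the nearly independent tuples in $\mathcal C$. We show that whp there are no others, and that the counts are uniformly integrable. The passage from pairs to tuples in the next lemma is in the spirit of [15].

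**Lemma 4.1** [Few Correlated Words] For every $k$ and $\eta>0$ there are $\eta'>0$ and $B$ with the following property. If $\mathbf x$ is an $\eta$-independent $k$-tuple, then a pairwise $\eta'$-independent family contains at most $B$ words $y$ for which $(\mathbf x,y)$ is not $\eta$-independent.

*Proof.* Use the inner product $\frac1n\sum_vf_vg_v$. For a word $y$ of weight $n\omega$, let $\tilde y=(y-\omega)/\sqrt{\omega(1-\omega)}$, a unit vector. For nonempty $S\subset[k]$, the coordinatewise product $f=\prod_{i\in S}\tilde x_i$ has $\|f\|^2\le b$, where $b$ is a constant.

Suppose $p$ words of the family have $|\langle f,\tilde y\rangle|>\eta$. Applying the Cauchy–Schwarz inequality to their signed sum gives $p^2\eta^2\le b(p+p^2\eta')$. With $\eta'=\eta^2/(2b)$ we get $p\le2b/\eta^2$. Now sum over $S$. □

The next proof transfers a property to the planted law by concentration, an idea related to [12].

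**Lemma 4.2** [Pairs] Fix $\eta'>0$.

(a) Mark a fixed number of checks. Whp, any two distinct words of weight $n\omega_0+o(n)$ that satisfy all unmarked checks are $\eta'$-independent. Here $o(n)$ is any prescribed bound.

(b) Under any planted law of Lemma 3.3 with weights in $I_n$, whp any two distinct words of $\mathcal C$ are $\eta'$-independent.

*Proof.* In both cases Lemma 2.1 excludes pairs at distance at most $\eta_0n$. Consider the pairs of words at larger distance that are not $\eta'$-independent and have normalized weights within $c$ of $\omega_0$. Let $D(G)$ be the least number of checks that such a pair violates. A switching changes $D$ by at most 2.

By Lemma 3.2, $\Psi<0$ on the compact set of valid check types with marginals $\omega_0$, correlation $|e_{\{1,2\}}|\ge\eta'$ and relative distance at least $\eta_0$. By continuity and (5), there is $c>0$ such that $D>3cn$ whp. This proves (a).

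For (b), let $\bar D(\nu)$ be the mean of $D$ in a labelled graph whose check type, for $k$ words, is $\nu$. Let $\mathcal N$ be the set of valid check types within $\zeta$ of $\nu_{\omega_0}^{\otimes k}$. We claim that
$$|\bar D(\nu)-\bar D(\nu')|=O(\zeta n)\qquad(\nu,\nu'\in\mathcal N).$$
After permuting nodes, the two labellings agree on all but $O(\zeta n)$ sockets. For each label, choose equally large sets of variable and check sockets that carry it in both labellings, omitting $O(\zeta n)$ sockets. Either graph induces a uniform matching between these sets: keep the edges inside them and complete at random. Coupling the induced matchings makes the graphs differ in $O(\zeta n)$ edges, which proves the claim. Choose $\zeta$ so that the difference is at most $cn$.

Take an admissible $w'=n\omega_0+\sqrt n+O(1)$. By Theorem 1.1, $N(G,w')\to\infty$ in probability. By (a) and Lemma 4.1, whp we can choose greedily an $\eta$-independent $k$-tuple of codewords of weight $w'$. The expected number of such tuples is $e^{o(n)}$. By the last assertion of Lemma 3.3, whp all of them have check type in $\mathcal N$.

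Thus whp $G$ has such a tuple with check type in $\mathcal N$, and also $D>3cn$. If $\bar D\le2cn$ held throughout $\mathcal N$, then (6) would make this event exponentially unlikely. So $\bar D>2cn$ somewhere in $\mathcal N$, and hence $\bar D>cn$ everywhere in $\mathcal N$. Under the planted law the check type is in $\mathcal N$ whp, and (6) gives $D>0$ whp. □

**Lemma 4.3** [Tuples] For every $k\ge2$ and $\eta>0$, whp every $k$-tuple of distinct words of $\mathcal C$ is $\eta$-independent.

*Proof.* The case $k=2$ is Lemma 4.2(a). Let $k\ge3$ and choose a small $\eta_1\le\eta$. Call a tuple $(\mathbf x,y)$ *bad* if it is not $\eta$-independent but all its $(k-1)$-subtuples are $\eta_1$-independent. By induction it suffices to show that the event $\mathcal B$, that $\mathcal C$ contains a bad tuple, has probability $o(1)$.

The type of a bad tuple has the form
$$\mu_a=\mu^*_a+(-1)^{|a|}\tau+O(\eta_1)+o(1),$$
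where $\mu^*$ is the product law with marginals $\omega_0$. Nonnegativity at the labels $1\cdots11$ and $1\cdots10$ gives $|\tau|\le\omega_0^{k-1}(1-\omega_0)+O(\eta_1)+o(1)$. So the labels $0\cdots00$ and $0\cdots01$ both have frequency at least
$$\omega_0(1-\omega_0)^{k-1}-\omega_0^{k-1}(1-\omega_0)-O(\eta_1)-o(1).$$
This is bounded away from zero for small $\eta_1$, since $k\ge3$ and $\omega_0<1/2$.

Independently of $G$, choose $L$ random pairs of check sockets lying in $2L$ distinct checks, and mark those checks. Call a pair *useful* for $(\mathbf x,y)$ if its two variable neighbours agree in all words of $\mathbf x$ and differ in $y$. The $2L$ neighbours are asymptotically independent and uniform. Hence there is $c>0$ such that, for large $L$, any given bad tuple has at least $cL$ useful pairs with probability at least $1/2$.

Switching the edges at these pairs divides the graphs into orbits of size $2^L$. Usefulness depends only on the orbit. So does the set $\mathcal C^+$ of words with weight in $I_n$ that satisfy the unmarked checks. Switchings at useful pairs preserve the codewords $\mathbf x$, and at most one combination of them makes $y$ a codeword. So if there are at least $cL$ useful pairs,
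$$\mathrm P(\mathbf x,y\text{ are codewords}\mid\text{orbit})\le2^{-cL}\,\mathrm P(\mathbf x\text{ are codewords}\mid\text{orbit}).$$

By Lemmas 4.2(a) and 4.1, whp the orbit is such that each $\mathbf x$ has at most $B$ bad extensions in $\mathcal C^+$. Therefore
$$\tfrac12\mathrm P(\mathcal B)\le o(1)+B\,2^{-cL}\,\mathbb E\,\#\{\eta_1\text{-independent }(k-1)\text{-tuples in }\mathcal C\}.$$
The expectation is bounded by Lemma 3.3. Neither it nor $B$ depends on $L$. Let $L\to\infty$. □

*Proof of Theorem 1.3.* Choose $A$ so that all $w_i$ lie in $I_n$. Fix $k_1,\dots,k_p\ge0$ with sum $k\ge1$. Let $M$ count the $\eta$-independent tuples with $k_i$ codewords of weight $w_i$, where $\eta<1$ is small enough for Lemma 3.3 with both $k$ and $k+1$. By Lemma 4.3, whp $M$ equals the product of falling factorials $\prod_i(N(G,w_i))_{k_i}$.

We show that $M$ is uniformly integrable. Let $\hat{\mathrm P}$ be the planted law, with planted tuple $\mathbf x$. By Lemmas 4.2(b) and 4.1, whp under $\hat{\mathrm P}$ at most $B$ words $y\in\mathcal C$ make $(\mathbf x,y)$ fail to be $\eta$-independent. The planted expectation of the number of other words of $\mathcal C$ is a bounded sum of ratios of the moments in Lemma 3.3 for $k+1$ and $k$, so it is bounded. Thus $|\mathcal C|$ is tight under $\hat{\mathrm P}$. Since $M\le|\mathcal C|^k$,
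$$\mathbb E[M\,1\{M>b^k\}]\le\mathbb E[M]\,\hat{\mathrm P}(|\mathcal C|>b),$$
and uniform integrability follows.

Let $(N_1,\dots,N_p,\xi_1,\xi_2,\dots)$ be a subsequential limit of the codeword and cycle counts. Lemma 3.3, applied for every $K$ and $\mathbf c$, now gives
$$\mathbb E\Big[\prod_i(N_i)_{k_i}\,\Big|\,\xi_1,\xi_2,\dots\Big]=\prod_i\big(a_iZ(\omega_0)\big)^{k_i}\quad\text{almost surely}.$$
Products of Poisson laws are determined by their moments. This proves the first assertion.

To prove (4), take any sequence $w=w(n)\le n/2$. Pass to a subsequence along which the averages $\bar N(v)$, for $v\in I_n$ with $v\le w$, are constant in number and converge. By (12), the weights below $I_n$ affect both terms of (4) by $O(1/A)+o(1)$. If $w\le\max I_n$, the first assertion applies to the remaining weights.

If $w>\max I_n$, note that $I_n$ contains a weight with $\bar N\ge cA$, where $c>0$ does not depend on $A$. Both terms of (4) are then at most $\mathbb Ee^{-cAZ(\omega_0)}+o(1)$. Letting $A\to\infty$ proves (4).

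Finally, by Lemma 3.1, $\bar N(w)$ is of order $n^{-1/2}e^{W'(\omega_0)(w-n\omega_0)}$ for admissible $w=n\omega_0+O(\ln n)$. With (4) and (12), this gives the last assertion. □

## 5 Moment Calculations for Stopping Set Distribution

The function $W_{\rm ss}(\omega)$ is the maximum of $\Psi(\nu)$ over laws on $\{0,1\}^r$ with average marginal $\omega$ and no mass on vectors of weight one. It is continuous and at least $W$, so $\omega_{\rm ss}<1/2$. We count only minimal stopping sets, much as [13] counts only locally maximal satisfying assignments.

*Proof of Theorem 1.4.* Lemma 2.1 excludes sizes up to $\eta_0n$. Let the normalized size be $\omega\in[\eta_0,1/2]$. Call a check *full* if all its edges come from the set.

The maximizing law has the form $\nu(a)\propto x^{|a|}1\{|a|\ne1\}$. It gives the all-one vector probability at least $2c$, for some $c>0$ independent of $\omega$. By uniqueness of the maximizer, compactness and (5), the expected number of stopping sets with a fraction less than $c$ of full checks is at most $n^{O(1)}e^{n(W_{\rm ss}(\omega)-c_1)}$, for some $c_1>0$.

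For any other stopping set, condition on the socket labels. Count the nodes of the set whose edges go to $\ell$ distinct full checks. This count has mean at least a positive constant times $n$, and a switching changes it by at most 2. By (6), it is zero with exponentially small probability. Removing a node of this kind leaves a nonempty stopping set, because $r-1\ge2$.

So the expected number of minimal nonempty stopping sets of size $n\omega$ is at most $n^{O(1)}e^{n(W_{\rm ss}(\omega)-c_2)}$, with $c_2>0$ independent of $\omega$. Choose $\eta<1/2-\omega_{\rm ss}$ so that $W_{\rm ss}\le c_2/2$ on $[0,\omega_{\rm ss}+\eta]$, and sum over the sizes. □

By the definition of $\omega_{\rm ss}$, the interval $(\omega_{\rm ss},\omega_{\rm ss}+\eta)$ has a subinterval on which $W_{\rm ss}>0$. There the probability corresponding to (1) tends to zero for every $\epsilon<1$.

## 6 Discussion

Formula (3) is a closed form for the constant $\delta$ of [1]. For the $(3,4)$ ensemble at $\omega=0.112159$, equation (2) gives $\theta\approx0.26078$. Then $1-\delta/0.95^2\approx0.6679$, in agreement with Table 2 of [1].

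The event $X_1=\dots=X_g=0$ has probability bounded away from zero, so Theorem 1.1 also holds for graphs of girth greater than $2g$. The limit of $R_w$ then has mean $\exp(-\sum_{j\le g}\lambda_j\theta^j)$ and relative variance $\exp(\sum_{j>g}\lambda_j\theta^{2j})-1=O((d/q)^g)$. Large girth thus restores concentration, around a shifted mean.

For $\ell\ge3$ and even $r$, a single interval $\Omega_0$ covers every weight whose average diverges. We have not treated normalized weights tending to $q/r$ for odd $r$, or tending to an end of $\Omega$ for $\ell=2$. For stopping sets our result is only negative: it does not locate the typical stopping distance.

## 7 Appendix

We prove Lemma 3.2. Write
$$\mu_\alpha=(\mu_{00},\mu_{10},\mu_{01},\mu_{11})=(1-2\omega+\alpha,\ \omega-\alpha,\ \omega-\alpha,\ \alpha),\qquad\phi(\alpha)=\Phi(\mu_\alpha).$$
The feasible $\alpha$ form an interval $[\alpha_-,\omega]$, with $\phi(\omega^2)=2W(\omega)$ and $\phi(\omega)=W(\omega)$. The product law is interior to $\mathcal P_2$, and hence so is $\mu_\alpha$ for $\alpha_-<\alpha<\omega$.

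For these $\alpha$, symmetry gives
$$m=\tfrac14(1+2s+t,\ 1-t,\ 1-t,\ 1-2s+t),\qquad|s|<\sigma:=\tfrac{1+t}2<1,$$
where $s,t$ now depend on $\alpha$. The vector $\hat m$ has the same form with $s^q,t^q$ in place of $s,t$. Put
$$A=\frac{4(t-s^2)}{(1-t)^2},\qquad\hat A=\frac{4(t^q-s^{2q})}{(1-t^q)^2}=\rho A,\qquad\rho=\frac{\sum_{j<q}t^js^{2(q-1-j)}}{(\sum_{j<q}t^j)^2}.$$
The logarithms of the cross ratios of $m$ and $\hat m$ are $J=\ln(1+A)$ and $\hat J=\ln(1+\hat A)$. By (9),
$$\phi'=d\hat J-J.$$
The derivative of $H(\nu)$ in $\alpha$ is $-rJ$, and its second derivative is negative. So $J'>0$, and $J=0$ at $\alpha=\omega^2$.

Expanding $1-t^q=(\sigma+\frac{1-t}2)^q-(\sigma-\frac{1-t}2)^q$ shows that $\sum_{j<q}t^j\ge q\sigma^{q-1}$. Since $t\le\sigma^2$ and $s^2<\sigma^2$, we obtain
$$\rho\le1/q\qquad\text{whenever }t\ge-s^2.\tag{15}$$

### 7.1 Overlaps below $\omega^2$

Here $A<0$. If $\rho\le1/q$, then $\hat J\ge\ln(1+A/q)\ge J/q$, so $\phi'\ge(d/q-1)J>0$. Besides (15), this covers two cases with $t<-s^2$:

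- If $q$ is even, then $\rho<0$.
- If $q$ is odd, so that $q\ge3$, and $t\ge-2/5$, then $\rho\le(2/5)^{q-1}(7/5)^2<1/q$.

There remains the case of even $r$ and $t<-2/5$, in which $\sigma<0.3$. Let $(\mathsf x_i,\mathsf y_i)_{i\le r}$ have the maximizing law $\nu$, and put $\mathsf z_i=\mathsf x_i+\mathsf y_i$. Since $s^r\le|t|^q\sigma$,
$$\mathbb E(-1)^{\mathsf z_1}=\frac{t+t^q+2s^r}{1+t^r+2s^r}\le t,\qquad\mathrm P(\mathsf z=0)=\frac{2(\sigma^r+s^r)}{1+t^r+2s^r}\le4\sigma^r.$$
By Pinsker's inequality, $\Delta:=\ln2-H(\mathsf z_1)\ge t^2/2>0.08$. Under the product law $\mu^*$, the mean of $(-1)^{\mathsf z_1}$ is nonnegative. Data processing therefore gives
$$2h(\omega)-H(\mu_\alpha)=D_{\rm KL}(\mu_\alpha\|\mu^*)\ge\Delta.$$

The parity constraint gives $H(\mathsf z)\le qH(\mathsf z_1)$. Given a nonzero value of $\mathsf z$, take $i$ with $\mathsf z_i=1$. The bit $\mathsf x_i$ is uniform, by the symmetry between $\mathsf x$ and $\mathsf y$, and is determined by the other bits of $\mathsf x$. Hence
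$$H(\nu)\le qH(\mathsf z_1)+rH(\mathsf x_1\mid\mathsf z_1)-(1-4\sigma^r)\ln2=rH(\mu_\alpha)-2\ln2+\Delta+4\sigma^r\ln2.$$
For even $r$, (11) shows that $W-h$ is smallest at $1/2$. Thus $W\ge h-\frac\ell r\ln2$. Combining these bounds and using $\ell\le q$ and $r\ge4$,
$$\phi-2W\le-\Delta+\frac qr\big(\Delta+4\sigma^r\ln2\big)\le\frac{4q(0.3)^r\ln2-0.08}r<-\frac1{100r}.$$

So at every point of $(\alpha_-,\omega^2)$, either $\phi'>0$ or $\phi<2W-1/(100r)$. By continuity, $\omega^2$ is the only maximizer of $\phi$ on $[\alpha_-,\omega^2]$.

### 7.2 Overlaps above $\omega^2$

Here $t>s^2$ and $0<\rho\le1/q$. If $d=1$, then $\phi'<0$. In that case $W=\phi(\omega)<\phi(\omega^2)=2W$, and the lemma follows.

Let $d\ge2$. We show that $\phi''>0$ at every zero of $\phi'$ in $(\omega^2,\omega)$. Then $\phi$ has no local maximum in this interval, so $\phi<\max(2W,W)=2W$ there.

Write $t=e^{-2\gamma}$ and $|s|=e^{-\gamma-\beta}$, with $\gamma>0$ and $0<\beta\le\infty$. Put $S_j=\sinh j\gamma$ and $C_j=\cosh j\gamma$. Then
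$$A=\frac{1-e^{-2\beta}}{S_1^2},\qquad\hat A=\frac{1-e^{-2q\beta}}{S_q^2},\qquad\rho=\frac{S_1^2}{S_q^2}\sum_{j<q}e^{-2j\beta}.$$
In particular, $\rho$ is decreasing in both $\gamma$ and $\beta$.

At a zero of $\phi'$ put $z=1+\hat A$. Then $1+A=z^d$ and $1/\rho=1+z+\dots+z^{d-1}$. By convexity of $j\mapsto z^j$,
$$\Gamma:=\frac{d\hat A/(1+\hat A)}{A/(1+A)}=d\rho z^{d-1}\ge2-d\rho>1,\qquad\frac1{d\rho}\ge1+\frac{d-1}2\hat A.\tag{16}$$

Computing the marginal from $\mu\propto m\hat m$, we find that $1-2\omega$ has the sign of $s$. With $v=e^{-\beta}$ and $\pm$ the sign of $s^r$,
$$|1-2\omega|=\frac{vC_q\pm v^qC_1}{C_r\pm v^r}.\tag{17}$$
If $\omega=1/2$, then $s=0$ for all $\alpha$ and only $\gamma$ varies. The claim $\phi''>0$ becomes $\Gamma q\coth q\gamma>\coth\gamma$, which holds by (16). From now on $s\ne0$.

*Reduction to an explicit direction.* Consider the vector field
$$\partial=-\partial_\gamma+\kappa\,\partial_\beta,\qquad\kappa=\coth(r\gamma/2).$$
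Differentiating (17) gives
$$-v^{-r}(C_r\pm v^r)^2\,\partial|1-2\omega|=c_1v^{-q}\pm c_2v^{-1}\mp c_3v-c_4v^q,$$
where
$$\begin{aligned}c_1&=(\kappa C_r-S_r)C_q-qS_1,&c_2&=q(\kappa C_r-S_r)C_1-S_q,\\ c_3&=q(\kappa C_q-S_q),&c_4&=\kappa C_1-S_1.\end{aligned}$$
Since $\kappa=(C_r+1)/S_r$, we have $\kappa C_r-S_r=\kappa$ and
$$\kappa C_q-S_q=\kappa C_1-S_1=\frac{C_1+C_q}{S_r}=:b.$$
The right side above is therefore
$$2b(\sinh q\beta\pm q\sinh\beta)+(S_q-qS_1)(e^{q\beta}\mp e^\beta),$$
which is nonnegative for either sign. Thus $\partial|1-2\omega|\le0$.

Let $\partial'$ be the direction obtained by tilting $m_a$ by an exponential in the weight $|a|$, oriented so that $\partial'|1-2\omega|>0$. The tilt keeps $J$ fixed, so it moves $\gamma$ and $\beta$ in the same direction. It increases $|m_{00}-m_{11}|/(m_{00}+m_{11})=v/C_1$, so both decrease. Hence $\partial'\rho\ge0$ and $\partial'\hat J\ge0$.

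Also $\partial J>0$. The tangent to the curve of constant $\omega$, oriented by increasing $\alpha$, is therefore a positive multiple of $\partial+c\,\partial'$ for some $c\ge0$. So it suffices to prove $d\,\partial\hat J>\partial J$, that is,
$$\Gamma q\big[2\coth q\gamma+\kappa(\coth q\beta-1)\big]>2\coth\gamma+\kappa(\coth\beta-1).$$
We have $q\coth q\gamma>\coth\gamma$ and $2\coth q\gamma>\kappa$. It is thus enough to show that
$$\Gamma q\coth q\beta\ge\coth\beta+q-1.\tag{18}$$

*Proof of (18).* Put
$$y=\tanh(q\beta/2),\qquad T=\tanh q\beta=\frac{2y}{1+y^2},\qquad p=\frac T{q\tanh\beta}.$$
Then (18) says that $\Gamma\ge p+T-T/q$. Concavity of $\tanh$ gives $q\tanh\beta\ge2y$, so $p\le1/(1+y^2)$. By (16), it suffices to prove
$$d\rho\le\frac{1-2y+2y^2}{1+y^2}+\frac Tq.\tag{19}$$

We have
$$\frac1q\sum_{j<q}e^{-2j\beta}=\frac{p+T/q}{1+T}\le\frac1{(1+y)^2}+\frac Tq.$$
Also $qS_1\le2\sinh(q\gamma/2)$, so $q^2S_1^2/S_q^2\le2/(1+C_q)$. Since $q\ge d+1$,
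$$d\rho\le c_0\Big(\frac1{(1+y)^2}+\frac Tq\Big),\qquad c_0=\frac d{d+1}\cdot\frac2{1+C_q}.$$

Suppose $c_0\le3/4$. Then (19) follows from
$$4(1+y)^2(1-2y+2y^2)-3(1+y^2)=1-7y^2+8y^3+8y^4\ge0.$$
This holds because $1+4y^3+4y^3\ge3\cdot16^{1/3}y^2\ge7y^2$.

Suppose $c_0>3/4$. Then $C_q+1<\frac{8d}{3(d+1)}$ and $C_q-1<\frac{2(d-3)}{3(d+1)}$. Using $(d+1)^2\ge8(d-1)$, we get
$$S_q^2<\frac{16d(d-3)}{9(d+1)^2}\le\frac{16(d-1)^2}{9(d+1)^2}<\frac{d-1}4.$$
Since $1-e^{-2q\beta}=4y/(1+y)^2$, the second inequality in (16) gives
$$\frac1{d\rho}\ge1+\frac{8y}{(1+y)^2}\ge1+\frac{y(2-y)}{1-2y+2y^2}=\frac{1+y^2}{1-2y+2y^2}.$$
The middle step uses $8(1-2y+2y^2)\ge4\ge(2-y)(1+y)^2$ on $[0,1]$. So (19) holds in both cases, and Lemma 3.2 is proved. □
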